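# Covariate Adjusted Correlation Without the Covariate: Linear Regressions and Distortions of Limited Range

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two hidden variables, each with a linear regression on the other, are observed after multiplication by unknown functions of an independent confounder. The variables and the multipliers are positive, bounded and bounded away from zero. We give conditions under which the hidden correlation can be recovered without observing the confounder, whatever the dependence between the multipliers. Let $Q$ be the larger of the two ratios of the logarithmic range of a multiplier to that of the variable it distorts. For analytic hidden marginal densities that are positive at the ends of their supports, the correlation is identified when $Q<1$, and this threshold is sharp. For smooth densities with power behaviour at the ends and $Q<1/3$, a convex program estimates it at the rate $n^{-1/2}$. If the conditional variances are also positive, we obtain confidence intervals for a nonzero correlation and a test of zero correlation. When the confounder is observed and has a density bounded below on a cube, the method attains the rate $n^{-1/2}$ for Hölder distortions of any exponent in any dimension, with no condition on $Q$ and no need for hidden densities.

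*Key words:* blind deconvolution, confidence interval, identifiability, instrumental variable, multiplicative distortion model, unobserved confounding.

*Running Title:* Adjustment Without the Covariate

## 1. Introduction

Two variables that are both multiplied by functions of a third can display a correlation that has little to do with their own. In the multiplicative distortion model of Şentürk & Müller (2005a), one observes $n$ independent copies of

$$\tilde Y=\psi(U)Y,\qquad \tilde X=\phi(U)X. \tag{1}$$

The confounder $U$ is independent of the hidden pair $(X,Y)$, and the unknown positive functions satisfy $E\{\psi(U)\}=E\{\phi(U)\}=1$. The hidden variables have linear regressions on each other,

$$E(Y|X)=\gamma_0+\gamma_1X,\qquad E(X|Y)=\eta_0+\eta_1Y, \tag{2}$$

so that their correlation is

$$\rho=\operatorname{sign}(\gamma_1)\sqrt{\gamma_1\eta_1}. \tag{3}$$

Covariate adjusted correlation (Cadcor) estimates the two slopes by binning the data on $U$. Related and later methods also work from recorded values of $U$ (Şentürk & Müller, 2005b; Cui *et al.*, 2009; Zhang *et al.*, 2014; Delaigle *et al.*, 2016). The analyst must therefore know what the confounder is and have measured all of it. In the house price example that motivated Cadcor, educational status is unlikely to be the only factor acting on both prices and crime.

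Our aim is to recover $\rho$ from the pairs $(\tilde X_i,\tilde Y_i)$ alone. Then $(\phi(U),\psi(U))$ is a pair of multiplicative errors with unknown joint distribution, and three existing lines of work suggest themselves.

First, one may correct for multiplicative errors using their known moments (Hwang, 1986) or a separate sample of errors (Brenner Miguel *et al.*, 2024). Neither is available here.

Second, there are identification results that need no side information. Those of Reiersøl (1950) and Ben-Moshe (2021) require additive errors that are mutually independent or jointly normal. Those of Schennach & Hu (2013) and Gassiat *et al.* (2022), applied after taking logarithms, would require $\phi(U)$ and $\psi(U)$ to be independent. Their dependence is what makes $U$ a confounder.

Third, non-normality can be exploited when confounding is additive. If a hidden confounder enters linearly, cumulants can narrow the slope down to two indistinguishable candidates (Nath & Yuan, 2026). In the partially linear model, Mackey *et al.* (2018) and Jin *et al.* (2025) construct estimating equations that are insensitive to residual confounding up to a finite order. Their root-$n$ guarantees need an observed confounder, so that the residual confounding vanishes as $n$ grows. To our knowledge, no earlier result covers fixed, unobserved, arbitrarily dependent multipliers of positive variables.

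We assume throughout that $X$, $Y$, $\phi(U)$ and $\psi(U)$ lie in a compact subset of $(0,\infty)$. For such a variable $V$, call $\operatorname{sp}(V)=\log(\operatorname{ess\,sup}V/\operatorname{ess\,inf}V)$ its span, and put

$$Q=\max\left[\frac{\operatorname{sp}\{\phi(U)\}}{\operatorname{sp}(X)},\ \frac{\operatorname{sp}\{\psi(U)\}}{\operatorname{sp}(Y)}\right]. \tag{4}$$

For analytic marginal densities that are positive at their endpoints, $\rho$ is identified when $Q<1$, while at $Q=1$ even its sign can be lost. For smooth marginal densities that behave like a power at their endpoints, $\rho$ is estimable at the rate $n^{-1/2}$ when $Q<1/3$. Thus a variable that ranges over a factor of 30 may be distorted by a multiplier that ranges over a factor of 3. Apart from their means and spans, the multipliers are unrestricted. They may be discrete or singular, and $U$ may have any dimension.

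The estimation theory rests on one fact. For such a density there is a function of $\tilde X$ that is an exactly valid instrument for the regression of $Y$ on $X$, simultaneously for all multipliers in a given range. A straight line has two coefficients, and the two endpoints of the hidden support supply two independent equations from which the instrument is built.

Section 2 rewrites the model as a system of convolution equations and gives the identification threshold. Section 3 defines the estimator and establishes its rate, and Section 4 develops inference. Section 5 applies the method to an observed confounder of any dimension. The theorems are proved in Section 6, with technical conditions and lemmas in the Appendix.

## 2. Adjustment via convolution equations

We describe everything for $\gamma_1$. The treatment of $\eta_1$ is obtained by exchanging the roles of $(X,\phi)$ and $(Y,\psi)$. Write

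$$S=\log X,\quad \tilde S=\log\tilde X,\quad \xi=\log\phi(U),\quad L=\operatorname{sp}(X),\quad \epsilon=\operatorname{sp}\{\phi(U)\},$$

so that $\tilde S=S+\xi$ and $\xi$ lies in an interval $[\xi_-,\xi_-+\epsilon]$. Let $[V;Z]$ denote the measure $B\mapsto E(V1_{\{Z\in B\}})$, and define

$$\begin{aligned}
&m_0=[1;\tilde S], && m_1=[\tilde X;\tilde S], && m_2=[\tilde Y;\tilde S],\\
&\nu_0=[1;\xi], && \nu_1=[\phi(U);\xi], && \nu_2=[\psi(U);\xi],\\
&F_0=[1;S], && F_1=[X;S].
\end{aligned}$$

The $m_k$ are determined by the observed distribution, and the $\nu_k$ are probability measures on $[\xi_-,\xi_-+\epsilon]$. Independence and (2) give

$$m_0=F_0*\nu_0,\qquad m_1=F_1*\nu_1,\qquad m_2=(\gamma_0F_0+\gamma_1F_1)*\nu_2. \tag{5}$$

**Theorem 1.** *Consider models satisfying conditions (C1), (C2) and (C4) of Appendix A, so that the hidden marginal densities are analytic and positive at their endpoints.*

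*(a) Two such models with $Q<1$ and the same distribution of $(\tilde X,\tilde Y)$ have the same $\gamma_0,\gamma_1,\eta_0,\eta_1$ and $\rho$. If $\gamma_0\gamma_1\neq0$, they also have the same distribution of $X$ and the same distribution of $\phi(U)$.*

*(b) There are two such models with $Q=1$ and the same distribution of $(\tilde X,\tilde Y)$ whose correlations are $1/3$ and $-1/3$.*

For estimation we eliminate $F_0$ and $F_1$ from (5), in the manner of the cross-relation method of blind channel identification (Xu *et al.*, 1995). Given a window length $T$, let $\Theta_T$ be the set of triples $\theta=(\alpha,\beta_0,\beta_1)$, where $\alpha$ is a probability measure and $\beta_0,\beta_1$ are finite signed measures, all on $[0,T]$. Put $|\theta|=1+\|\beta_0\|_{TV}+\|\beta_1\|_{TV}$ and

$$R(\theta)=m_2*\alpha-m_0*\beta_0-m_1*\beta_1 .$$

Let $\theta_0$ be the triple $(\nu_0*\nu_1,\ \gamma_0\,\nu_1*\nu_2,\ \gamma_1\,\nu_0*\nu_2)$, with each measure translated by $-2\xi_-$. By (5), whenever $T\ge2\epsilon$,

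$$\theta_0\in\Theta_T,\qquad R(\theta_0)=0,\qquad |\theta_0|=1+|\gamma_0|+|\gamma_1|. \tag{6}$$

The last component of $\theta_0$ has total mass $\gamma_1$. The linear equation $R(\theta)=0$ may have many solutions, and we need to show that all of them, and all approximate solutions, reproduce this mass.

For a bounded continuous function $w$, set

$$u_j(t)=\int w(s+t)F_j(ds),\qquad c_k(t;w)=\int w(s+t)\,m_k(ds).$$

By (5), $c_0(t;w)$, $c_1(t;w)$ and $c_2(t;w)$ are the averages over $x$ of $u_0(t+x)$, $u_1(t+x)$ and $(\gamma_0u_0+\gamma_1u_1)(t+x)$, under $\nu_0$, $\nu_1$ and $\nu_2$ respectively. Also,

$$\int w\,dR(\theta)=\int c_2\,d\alpha-\int c_0\,d\beta_0-\int c_1\,d\beta_1. \tag{7}$$

Call $w$ an *invariant instrument* on an interval $I$ if

$$E\{w(S+t)\}=0\quad\text{and}\quad E\{Xw(S+t)\}=1\qquad\text{for all }t\in I. \tag{8}$$

If (8) holds on $[\xi_-,\xi_-+\epsilon+T]$, then $(c_0,c_1,c_2)=(0,1,\gamma_1)$ on $[0,T]$, and (7) becomes

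$$\int w\,dR(\theta)=\gamma_1-\beta_1([0,T])\qquad\text{for every }\theta\in\Theta_T. \tag{9}$$

Lemma 1 in Appendix B shows that, under (C3), an invariant instrument exists on every interval of length less than $L$. We thus need $T\ge2\epsilon$ and $\epsilon+T<L$, which is the source of the condition $Q<1/3$.

For an example, let $S$ be uniform on $[0,L]$ and $I=[0,\ell]$ with $\ell<L$. On $[0,L+\ell]$ take $w=1/E(X)+v$, where $v$ is smooth and supported in $(\ell,L)$, with $\int v=-L/E(X)$ and $\int e^sv(s)\,ds=0$. Direct substitution verifies (8).

*Remark 1:* If $X$ took both signs, then $\operatorname{sign}(\tilde X)=\operatorname{sign}(X)$ would be an undistorted instrument, and the grouping estimator of Wald (1940) would give $\gamma_1$. For positive variables such as prices and rates, only the moments in (8) are made invariant.

## 3. Estimation of the hidden correlation and rate of convergence

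Let $\mathcal H$ be the Sobolev space $H^1(\mathbb R)$ with $\|w\|^2=\frac12\int(w^2+w'^2)$. Its reproducing kernel is $e^{-|s-t|}$. Hence $\sup|w|\le\|w\|$, and the dual norm of a signed measure $\mu$ satisfies

$$\|\mu\|_*^2=\iint e^{-|s-t|}\mu(ds)\mu(dt),\qquad \|\mu*\beta\|_*\le\|\mu\|_*\|\beta\|_{TV}.$$

Let $\hat m_0,\hat m_1,\hat m_2$ place the masses $1/n$, $\tilde X_i/n$ and $\tilde Y_i/n$ at the points $\tilde S_i$. Define $\hat R$ as $R$ with $\hat m_k$ in place of $m_k$. Choose any measurable $\hat\theta=(\hat\alpha,\hat\beta_0,\hat\beta_1)$ that comes within $n^{-1/2}$ of the infimum of the convex function

$$\|\hat R(\theta)\|_*+n^{-1/2}|\theta|,\qquad \theta\in\Theta_T, \tag{10}$$

and set $\hat\gamma_1=\hat\beta_1([0,T])$. Obtain $\hat\eta_1$ in the same way with a window $T'$. The proposed estimate of $\rho$ is

$$r=G(\hat\gamma_1,\hat\eta_1),\qquad G(x,y)=\operatorname{sign}(x)\min\Big\{1,\sqrt{\max(xy,0)}\Big\}. \tag{11}$$

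The *default windows* are half the sample ranges of $\log\tilde X$ and $\log\tilde Y$. With these, $r$ requires no knowledge of any span, and the instrument appears only in the proof.

**Theorem 2.** *Assume conditions (C1)–(C3) of Appendix A, so that the hidden marginal densities are smooth with power behaviour at their endpoints.*

*(a) Suppose that fixed windows satisfy*

$$2\operatorname{sp}\{\phi(U)\}\le T<\tfrac23\operatorname{sp}(X),\qquad 2\operatorname{sp}\{\psi(U)\}\le T'<\tfrac23\operatorname{sp}(Y).$$

*Then $E(r-\rho)^2\le C/n$ for all $n$, where $C$ depends only on $T$, $T'$ and the distribution of $(X,Y)$.*

*(b) If $Q<1/3$ and the default windows are used, then $E(r-\rho)^2=O(1/n)$.*

*Remark 2:* The theorem includes $\rho=0$, and part (a) is uniform over all joint distributions of the multipliers with admissible spans. Rates in deconvolution usually deteriorate as the error density becomes smoother. That does not happen here, because (9) controls the slope without solving for any distribution.

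*Remark 3:* The proof compares $\hat\theta$ only with $\theta_0$. Moving $\theta_0$ to a grid of mesh $1/n$ increases (10) by $O(n^{-1/2})$. The theorem therefore also holds when the measures are restricted to such a grid, and (10) is then a finite second-order cone program.

*Remark 4:* We do not determine the best rate for $1/3\le Q<1$. Nor do we claim efficiency: the constant $C$ involves the norm of the instrument and may be large. Finite sample performance is not studied here.

## 4. Asymptotic distribution and variance estimation

For inference we estimate an instrument and use it to remove the bias of $\hat\gamma_1$. The construction follows debiasing by sample splitting (Chernozhukov *et al.*, 2018). Bennett *et al.* (2022) use minimum norm solutions for the same purpose when nuisance functions are not unique.

Form three disjoint subsamples of size $N=\lfloor n/3\rfloor$. On the first, compute the default window $\hat T$, the triple $\hat\theta$, the slope $\hat\gamma_1$ and the empirical versions $\hat c_k$ of $c_k$. Let $\hat w$ be the element of smallest norm in $\mathcal H$ such that

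$$|\hat c_0(t;w)|,\quad |\hat c_1(t;w)-1|,\quad |\hat c_2(t;w)-\hat c_2(0;w)|\ \le\ N^{-1/4},\qquad 0\le t\le\hat T, \tag{12}$$

with $\hat w=0$ if there is none. On the second subsample compute

$$\zeta_i=\hat\gamma_1+\int\hat w(\tilde S_i+t)\big\{\tilde Y_i\,\hat\alpha(dt)-\hat\beta_0(dt)-\tilde X_i\,\hat\beta_1(dt)\big\}.$$

Let $\check\gamma_1$ and $\hat\sigma_\gamma^2$ be the sample mean and variance of the $\zeta_i$. Define $\check\eta_1$ and $\hat\sigma_\eta^2$ symmetrically from the first and third subsamples, and put

$$\check r=G(\check\gamma_1,\check\eta_1),\qquad \hat\sigma_r^2=\frac{\check\eta_1^2\hat\sigma_\gamma^2+\check\gamma_1^2\hat\sigma_\eta^2}{4\check r^2}.$$

**Theorem 3.** *Assume (C1)–(C3), positive conditional variances (C5), and $Q<1/3$. Then*

$$\sqrt N(\check\gamma_1-\gamma_1)/\hat\sigma_\gamma\xrightarrow{\mathcal D}\mathbb N(0,1).$$

*If $\rho\ne0$, then also*

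$$\sqrt N(\check r-\rho)/\hat\sigma_r\xrightarrow{\mathcal D}\mathbb N(0,1).$$

The first statement provides a test of $\rho=0$, which is equivalent to $\gamma_1=0$. The second gives the asymptotic confidence interval $\check r\pm z\hat\sigma_r/\sqrt N$, with $z$ the appropriate normal quantile. Both are stated in studentized form because $\hat\theta$ need not converge.

## 5. Application to an observed confounder

Şentürk & Müller (2005a, Remark 3) expect a curse of dimensionality for a vector confounder and suggest a single index restriction. Under (2) and our boundedness assumption, the rate of convergence needs no such restriction.

Let $U\in[0,1]^d$ be observed, and let $\phi$ and $\psi$ be Hölder continuous with exponent $\tau\in(0,1]$. Divide the cube into $\lceil n^{1/(2d)}\rceil^d$ equal cubic bins. From the first half of the sample, compute the means of $\tilde X$ and $\tilde Y$ in each bin, using 1 for an empty bin. Divide each $\tilde X_i$ and $\tilde Y_i$ in the second half by the corresponding mean of its bin. Let $r^*$ be the estimate (11) computed from these ratios with $T=T'=n^{-\tau/(10d)}$.

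**Theorem 4.** *Fix $d\ge1$, $\tau\in(0,1]$ and $K$. Uniformly over all models satisfying (C1), (C2) and the boundedness, design and Hölder conditions (C6),*

$$E(r^*-\rho)^2\le C/n,$$

*where $C$ depends only on $d$, $\tau$ and $K$.*

Here $Q$ is unrestricted and the hidden variables need not have densities. The proof replaces exact invariance by invariance to a finite order. This is a multiplicative counterpart of the higher order orthogonality of Mackey *et al.* (2018) and Jin *et al.* (2025).

## 6. Proofs of the main results

*Proof of Theorem 1.* (a) Mark the quantities of the second model by $\circ$. Let $a=\operatorname{ess\,inf}X$, let $f$ be the density of $\log(X/a)$ on $[0,L]$, and put

$$\omega(s)=\gamma_0+\gamma_1ae^s,\qquad g=\omega f.$$

Since $Y$ is bounded away from zero, $\omega>0$ on $[0,L]$. Hence $f$ and $g$ are analytic and positive at $0$ and $L$. By (5), $m_0$ and $m_2$ are convolutions of $f$ and $g$ with probability measures carried by intervals of length $\epsilon<L$. The same holds in the second model.

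Apply Lemma 3 of Appendix C to $m_0$ and to $m_2$. It gives $L=L^\circ$ and, for the formal series defined in (16),

$$\frac{A_{f^\circ}}{A_f}=\frac{B_{f^\circ}}{B_f}=:V,\qquad \frac{A_{g^\circ}}{A_g}=\frac{B_{g^\circ}}{B_g}. \tag{13}$$

Comparing constant terms shows that $\omega^\circ/\omega$ takes the same value $c>0$ at $0$ and at $L$. Both functions are affine in $e^s$, so

$$\gamma_0^\circ=c\gamma_0,\qquad \gamma_1^\circ a^\circ=c\gamma_1a.$$

Both models also satisfy $E(\tilde Y)=\gamma_0+\gamma_1E(\tilde X)$, with their respective coefficients. If $\gamma_0$ or $\gamma_1$ vanishes, it vanishes in both models, and this equation determines the other coefficient.

Suppose now that $\gamma_0\gamma_1\neq0$. Let a superscript $+$ denote the substitution $z\mapsto z+1$. By (17),

$$A_g=\gamma_0A_f+\gamma_1aA_f^+,\qquad B_g=\gamma_0B_f+\gamma_1ae^LB_f^+.$$

The corresponding formulas for $g^\circ$ and the first part of (13) yield

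$$A_{g^\circ}=c\{VA_g+\gamma_1a(V^+-V)A_f^+\},\qquad B_{g^\circ}=c\{VB_g+\gamma_1ae^L(V^+-V)B_f^+\}.$$

The second part of (13) therefore becomes

$$(V^+-V)\left(\frac{A_f^+}{A_g}-e^L\frac{B_f^+}{B_g}\right)=0.$$

The constant term of the second factor is

$$\frac1{\omega(0)}-\frac{e^L}{\omega(L)}=\frac{\gamma_0(1-e^L)}{\omega(0)\omega(L)}\ne0.$$

Hence $V^+=V$. If $v_jz^{-j}$ were the first nonconstant term of $V$, then $V^+-V$ would begin with $-jv_jz^{-j-1}$. So $V$ is constant.

It follows that $f^\circ$ and $Vf$ have the same Taylor series at $0$. They agree on $[0,L]$ by analyticity, and $V=1$ because $f$ and $f^\circ$ are densities. As $E(X)=E(\tilde X)=E(X^\circ)$, we obtain $a=a^\circ$, so $X$ and $X^\circ$ have the same distribution. The equation for $E(\tilde Y)$ now gives $c=1$. The moments $E\{\phi(U)^k\}=E(\tilde X^k)/E(X^k)$ determine the distribution of the bounded variable $\phi(U)$. The symmetric argument identifies $\eta_0$ and $\eta_1$, and (3) identifies $\rho$.

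(b) We exchange signal and distortion. Let $(Z_1,Z_2)$ and $(W_1,W_2)$ be independent, with densities $(1+z_1z_2)/4$ and $(1-w_1w_2)/4$ on $[-1,1]^2$. Both pairs have uniform margins and linear regressions, and their correlations are $1/3$ and $-1/3$. Take

$$(X,Y)=(1+Z_1/2,\,1+Z_2/2),\qquad (\phi(U),\psi(U))=(1+W_1/2,\,1+W_2/2),$$

with $U=(W_1,W_2)$. Exchanging $Z$ and $W$ leaves $(\tilde X,\tilde Y)$ unchanged, and both models have $Q=1$. ∎

*Proof of Theorem 2.* Put $\Delta_n=\max_k\|\hat m_k-m_k\|_*$ and $Z_n=2+\sqrt n\,\Delta_n$. Each $\hat m_k-m_k$ is an average of independent, centred, bounded elements of a Hilbert space. In the expansion of the fourth power of its norm, at most $3n^2$ terms have nonzero expectation. Hence $E(Z_n^4)\le C$, where $C$ depends only on upper bounds for $\tilde X$ and $\tilde Y$.

For every $\theta$ we have $\|\hat R(\theta)-R(\theta)\|_*\le\Delta_n|\theta|$. Whenever the window is at least $2\epsilon$, comparison with $\theta_0$ in (10) and use of (6) give

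$$\|\hat R(\hat\theta)\|_*+n^{-1/2}|\hat\theta|\le(\Delta_n+n^{-1/2})|\theta_0|+n^{-1/2}\le n^{-1/2}Z_n|\theta_0|.$$

Consequently

$$|\hat\theta|\le Z_n|\theta_0|,\qquad \|R(\hat\theta)\|_*\le n^{-1/2}Z_n^2|\theta_0|. \tag{14}$$

(a) Lemma 1 supplies an invariant instrument $w\in\mathcal H$ on $[0,3T/2]$, depending only on $T$ and the distribution of $X$. Its translate by $\xi_-$ has the same norm. Since $\epsilon+T\le3T/2$, the translate satisfies (9). Thus

$$|\hat\gamma_1-\gamma_1|\le\|w\|\,\|R(\hat\theta)\|_*\le n^{-1/2}Z_n^2\|w\|\,|\theta_0|.$$

The multipliers have mean one, so they are bounded by $e^{T/2}$ and $e^{T'/2}$. Hence $E(\hat\gamma_1-\gamma_1)^2\le C/n$ with $C$ as claimed, and likewise for $\hat\eta_1$.

Let $\sigma_X,\sigma_Y$ be the hidden standard deviations, and put $\rho_1=\hat\gamma_1\sigma_X/\sigma_Y$ and $\rho_2=\hat\eta_1\sigma_Y/\sigma_X$. Before truncation at $\pm1$, the estimate (11) is the signed geometric mean of $\rho_1$ and $\rho_2$ if they have the same sign, and zero otherwise. In both cases it lies between them. Truncation cannot increase the distance to $\rho$, so

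$$|r-\rho|\le\frac{\sigma_X}{\sigma_Y}|\hat\gamma_1-\gamma_1|+\frac{\sigma_Y}{\sigma_X}|\hat\eta_1-\eta_1|. \tag{15}$$

This proves (a).

(b) By independence, $\operatorname{sp}(\tilde X)=L+\epsilon$. Put $T^*=(L+\epsilon)/2$. The condition $3\epsilon<L$ gives $2\epsilon<T^*<2L/3$. The default window satisfies $\hat T\le T^*$ and $\hat T\to T^*$ almost surely. Moreover $P(\hat T<2\epsilon)$ decreases exponentially, because every neighbourhood of either end of the support of $\tilde S$ has positive probability.

On the event $\hat T\ge2\epsilon$, (14) holds and $\hat\theta\in\Theta_{T^*}$. The argument of (a) then applies with the instrument for $T^*$. The second slope is treated in the same way, and on the exceptional events we use $|r-\rho|\le2$. ∎

*Proof of Theorem 3.* Keep $T^*$ as above. Let $\mathcal W$ be the closed affine set of $w\in\mathcal H$ for which $c_0=0$, $c_1=1$ and $c_2$ is constant on $[0,T^*]$. It is nonempty by Lemma 1. For $w\in\mathcal W$, (6) and (7) give

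$$0=\int w\,dR(\theta_0)=c_2(0;w)-\gamma_1,$$

so (9) holds with $T=T^*$. Let $w^\dagger$ be the element of $\mathcal W$ of smallest norm.

We first show that $\|\hat w-w^\dagger\|\xrightarrow{p}0$. By passing to almost surely convergent subsequences, it suffices to consider a sequence of samples along which $N^{1/4}\Delta_N\to0$, $\hat T\le T^*$ and $\hat T\to T^*$. Since $|\hat c_k(t;w)-c_k(t;w)|\le\Delta_N\|w\|$, the function $w^\dagger$ eventually satisfies (12). Hence eventually $\|\hat w\|\le\|w^\dagger\|$.

By (12), every weak limit point of $\hat w$ satisfies the equations defining $\mathcal W$ on $[0,T^*)$, and by continuity also at $T^*$. Its norm is at most $\|w^\dagger\|$, so it equals $w^\dagger$. Weak convergence and $\|\hat w\|\le\|w^\dagger\|$ imply convergence in norm.

Now condition on the first subsample, which we denote by $\mathcal F$. The $\zeta_i$ are conditionally independent and identically distributed. By (9) and (14),

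$$E(\zeta_i|\mathcal F)=\hat\gamma_1+\int\hat w\,dR(\hat\theta)=\gamma_1+\int(\hat w-w^\dagger)\,dR(\hat\theta)=\gamma_1+o_p(N^{-1/2}).$$

Also $|\zeta_i|\le C|\hat\theta|(1+\|\hat w\|)$, an $\mathcal F$-measurable bound of order $O_p(1)$.

It remains to bound the variance from below. Let $h(s)=\int\hat w(s+t)\hat\alpha(dt)$. Conditioning further on $(X,U)$ gives

$$\operatorname{var}(\zeta_i|\mathcal F)\ge E\{\psi^2(U)\operatorname{var}(Y|X)\,h^2(\tilde S)\mid\mathcal F\}.$$

We have $E\{\tilde Xh(\tilde S)|\mathcal F\}=\int c_1(t;\hat w)\hat\alpha(dt)\xrightarrow{p}1$. So, for some constant $c>0$ and with probability tending to one,

$$E\{h^2(\tilde S)|\mathcal F\}\ge c,\qquad \sup|h|\le\|w^\dagger\|.$$

By (C5) there is $c'>0$ such that $\|w^\dagger\|^2P\{\operatorname{var}(Y|X)<c'\}\le c/2$. On the same event, the conditional variance is then at least $(cc'/2)\operatorname{ess\,inf}\psi^2(U)$.

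The conditional Berry–Esseen theorem applies, and Chebyshev's inequality gives $\hat\sigma_\gamma^2/\operatorname{var}(\zeta_i|\mathcal F)\xrightarrow{p}1$. This proves the first statement.

The same bounds hold for $\check\eta_1$, which is conditionally independent of $\check\gamma_1$. If $\rho\ne0$, then $0<|\rho|<1$ by (C5), and a Taylor expansion of $G$ gives

$$\check r-\rho=\frac{\eta_1(\check\gamma_1-\gamma_1)+\gamma_1(\check\eta_1-\eta_1)}{2\rho}+O_p(N^{-1}).$$

The ratio of $\hat\sigma_r^2/N$ to the conditional variance of the leading term tends to one in probability. The conditional Berry–Esseen theorem and Slutsky's theorem complete the proof. ∎

*Proof of Theorem 4.* All constants depend only on $d$, $\tau$ and $K$. Since $|r^*-\rho|\le2$, we may take $n$ large and discard events of probability $O(1/n)$.

There are $O(\sqrt n)$ bins, each of probability at least $cn^{-1/2}$ and diameter $O(n^{-1/(2d)})$. By Chernoff's inequality, we may assume that each contains at least $c'\sqrt n$ points of the first half. Let $\bar X(u)$ be the mean of $\tilde X$ in the bin containing $u$. Hoeffding's inequality given the $U_i$, together with Hölder continuity, allows us to assume that

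$$\bar X(u)=\phi(u)E(X)\{1+O(n^{-\tau/(2d)}+n^{-1/8})\}$$

uniformly in $u$, and similarly for $\tilde Y$.

Condition on such a first half, and put $\phi^*=\phi/\bar X$. The ratios in the second half are

$$\tilde X/\bar X(U)=\frac{\phi^*(U)}{E\{\phi^*(U)\}}\cdot E\{\phi^*(U)\}X,$$

and similarly for $\tilde Y$. They follow (1) and (2) with rescaled hidden variables, whose correlation is still $\rho$. The rescaled variables obey the range and variance bounds of (C6) with a larger constant, and the new multipliers have span at most $T/2$. We now use the notation of Section 2 for this conditional model. In it, $|\theta_0|\le C$ and (14) holds with the size of the second half in place of $n$.

Take an integer $J\ge5d/\tau$, so that $T^J\le n^{-1/2}$, and let $w$ be given by Lemma 2. The multiplier has mean one, so $|\xi|\le T/2$. Hence $|c_0|$, $|c_1-1|$ and $|c_2-\gamma_1|$ are at most $CT^J$ on $[0,T]$. By (7) and (14),

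$$|\hat\gamma_1-\gamma_1|\le\|w\|\,\|R(\hat\theta)\|_*+CT^J|\hat\theta|\le Cn^{-1/2}Z^2,$$

where $Z$ is the variable in (14) and has bounded conditional fourth moment. The analogous bound for $\hat\eta_1$ and (15) finish the proof. ∎

## Appendix

### Appendix A: Technical conditions

(C1) Model (1) holds with $U$ independent of $(X,Y)$, and with measurable $\phi,\psi$ such that $E\{\phi(U)\}=E\{\psi(U)\}=1$. The variables $X$, $Y$, $\phi(U)$ and $\psi(U)$ lie in a compact subset of $(0,\infty)$. Neither $X$ nor $Y$ is constant.

(C2) Both regressions are linear, as in (2).

(C3) The density of $X$ equals $(x-a)^\kappa(b-x)^\lambda p(x)$ on an interval $(a,b)$ and vanishes elsewhere, where $\kappa,\lambda>-1$, $p\in C^\infty[a,b]$ and $p(a),p(b)>0$. The same holds for $Y$, with its own interval, exponents and function $p$.

(C4) Condition (C3) holds with all exponents zero, and each $p$ is real analytic on a neighbourhood of its closed interval.

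(C5) Almost surely, $\operatorname{var}(Y|X)>0$ and $\operatorname{var}(X|Y)>0$.

(C6) The confounder takes values in $[0,1]^d$ and has a density of at least $1/K$ there. The values of $X$, $Y$, $\phi$ and $\psi$ lie in $[1/K,K]$, and both hidden variances are at least $1/K$. The functions $\phi$ and $\psi$ are Hölder continuous with exponent $\tau$ and constant $K$.

Condition (C4) covers uniform, truncated normal and truncated lognormal margins, and (C3) adds all beta distributions on $[a,b]$. Any such margins $f_X,f_Y$ are compatible with (C2) and (C5): take the joint density $f_X(x)f_Y(y)\{1+c(x-EX)(y-EY)\}$ with $|c|$ small.

Şentürk & Müller (2005a) also take each regression error to be independent of its regressor. We do not. For $0<|\rho|<1$, the Darmois–Skitovich theorem shows that independence in both directions forces normality, which is incompatible with boundedness.

### Appendix B: Auxiliary results on invariant instruments

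The first proof follows the compactness–uniqueness and duality pattern of control theory (Bardos *et al.*, 1992). We write $D$ for differentiation.

**Lemma 1.** *Under (C1) and (C3), for every $\ell\in[0,L)$ there is $w\in\mathcal H$ satisfying (8) on $[0,\ell]$.*

*Proof.* Let $f_0$ be the density of $S$, let $f_1(s)=e^sf_0(s)$, and put $s_-=\log a$. Fix an integer $k>1+\max(\kappa,\lambda)$. For $0<l<L$ and $v=(v_0,v_1)\in L^2(0,l)^2$, extended by zero, define

$$\mathcal Av=f_0*v_0+f_1*v_1.$$

*Step 1.* We show that there is a compact operator $\mathcal K$ such that

$$\|v\|_2\le C\big(\|\mathcal Av\|_{H^k}+\|\mathcal Kv\|_2\big)\qquad\text{whenever }\mathcal Av\in H^k(\mathbb R).$$

By (C3), $f_j(s_-+x)=x^\kappa p_j(x)$ for $0<x<L$, where $p_j\in C^\infty[0,L)$ and $p_1(0)=ap_0(0)>0$. The function $e_\kappa(x)=x^{k-\kappa-2}1_{\{x>0\}}$ is locally integrable. For $0<x<L$,

$$(e_\kappa*f_j)(s_-+x)=x^{k-1}q_j(x),\qquad q_j(x)=\int_0^1(1-y)^{k-\kappa-2}y^\kappa p_j(xy)\,dy.$$

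Here $q_j\in C^\infty[0,L)$ and $q_1(0)=aq_0(0)>0$. The convolution vanishes to the left of $s_-$. On $(-\infty,s_-+l)$, its $k$th distributional derivative is therefore a point mass $(k-1)!\,q_j(0)$ at $s_-$ plus a bounded function. It follows that, for almost every $x\in(0,l)$,

$$(e_\kappa*D^k\mathcal Av)(s_-+x)=(k-1)!\,q_0(0)\{v_0(x)+av_1(x)\}+(\mathcal K_-v)(x).$$

The operator $\mathcal K_-$ has a bounded kernel on $(0,l)^2$ and is therefore compact. Since $\mathcal Av$ vanishes to the left of $s_-$, Young's inequality bounds the $L^2(0,l)$ norm of the left side by $\|e_\kappa\|_{L^1(0,l)}\|\mathcal Av\|_{H^k}$. Thus

$$\|v_0+av_1\|_2\le C\big(\|\mathcal Av\|_{H^k}+\|\mathcal K_-v\|_2\big).$$

Reflecting the line and using the right endpoint, with $\lambda$ in place of $\kappa$, gives the same bound for $\|v_0+bv_1\|_2$ with a compact operator $\mathcal K_+$. Since $a\ne b$, the claim follows with $\mathcal K=(\mathcal K_-,\mathcal K_+)$.

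*Step 2.* We show that $\mathcal A$ is injective. On its null space, Step 1 gives $\|v\|_2\le C\|\mathcal Kv\|_2$. The unit ball of the null space is then compact, so the null space is finite dimensional. This holds for every $l<L$.

Suppose that $\mathcal Av=0$ for some nonzero $v\in L^2(0,l)^2$, and choose $l'\in(l,L)$. All translates $v(\cdot-t)$ with $0\le t\le l'-l$ belong to the null space for $l'$. Their supports have distinct left endpoints, so they are linearly independent. This contradicts finite dimensionality.

*Step 3.* We deduce that $\|v\|_2\le C\|\mathcal Av\|_{H^k}$. Otherwise there are $v^{(i)}$ of norm one with $\|\mathcal Av^{(i)}\|_{H^k}\to0$. A subsequence converges weakly to some $v$. Since $\mathcal A$ is bounded into $L^2$, we have $\mathcal Av=0$, and so $v=0$. By compactness $\mathcal Kv^{(i)}\to0$ along the subsequence, contradicting Step 1.

*Step 4.* Take $l\in(\ell,L)$. By Step 3, the map $\mathcal Av\mapsto\int v_1$, defined for $v\in C_c^\infty(0,l)^2$, is a bounded linear functional on a subspace of $H^k(\mathbb R)$. By the Hahn–Banach theorem it extends to a bounded functional $\Lambda$ on $H^k(\mathbb R)$. Choose $\chi\in C_c^\infty(0,l-\ell)$ with $\int\chi=1$, and set

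$$w(s)=\Lambda\{\chi(\cdot-s)\}.$$

By the Riesz representation of $\Lambda$, the function $w$ is a finite sum of convolutions of $L^2$ functions with $C_c^\infty$ functions. Hence $w\in\mathcal H$. For $t\in[0,\ell]$, the function $\chi(\cdot-t)$ is supported in $(0,l)$, and

$$\int w(s+t)f_j(s)\,ds=\Lambda\{f_j*\chi(\cdot-t)\}.$$

By the definition of $\Lambda$, this equals $0$ for $j=0$ and $1$ for $j=1$. ∎

**Lemma 2.** *For every $K$ and integer $J\ge1$ there is $C$ with the following property. If $X\in[1/K,K]$ and $\operatorname{var}(X)\ge1/K$, then some $w\in\mathcal H$ with $\|w\|\le C$ satisfies*

$$|E\{w(S+t)\}|+|E\{Xw(S+t)\}-1|\le C|t|^J\qquad\text{for all }t.$$

*Proof.* We claim that the $2J$ functionals $w\mapsto E\{w^{(j)}(S)\}$ and $w\mapsto E\{Xw^{(j)}(S)\}$, $0\le j<J$, are linearly independent on $C_c^\infty(\mathbb R)$. Otherwise $F_0$ solves, in the sense of distributions, a nontrivial equation

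$$\sum_{j<J}D^j\{(a_j+b_je^s)F_0\}=0.$$

The leading coefficient vanishes at no more than one point $s_0$. If it has no zero, choose $s_0$ arbitrarily. A distributional solution of a homogeneous linear ordinary differential equation with smooth coefficients is classical wherever the leading coefficient is nonzero (Hörmander, 1990, Section 3.1). On each of $(-\infty,s_0)$ and $(s_0,\infty)$, the measure $F_0$ vanishes far from the origin, and hence throughout by uniqueness. So $X$ is constant, a contradiction.

We can therefore choose $2J$ functions in $C_c^\infty(\mathbb R)$ on which the matrix of these functionals is invertible. A linear combination $w$ of them has $E\{Xw(S)\}=1$, with the other $2J-1$ functionals equal to zero. Taylor's theorem gives the stated bound.

The matrix depends continuously on the distribution of $X$ in the weak topology. The same functions therefore serve, with bounded coefficients, in a neighbourhood of that distribution. The admissible distributions form a weakly compact set, so finitely many neighbourhoods yield a uniform $C$. ∎

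### Appendix C: Auxiliary result on the two ends of a density

For $h\in C^\infty[0,L]$, define the formal series in $1/z$

$$A_h(z)=\sum_{j\ge0}(-1)^jh^{(j)}(0)z^{-j-1},\qquad B_h(z)=\sum_{j\ge0}(-1)^jh^{(j)}(L)z^{-j-1}. \tag{16}$$

These are the values of $(z+D)^{-1}h$ at the two endpoints. Formal Laurent series in $1/z$ form a field, and $z\mapsto z+1$ is an automorphism of it. Since $(z+D)(e^sh)=e^s(z+1+D)h$,

$$A_{e^sh}(z)=A_h(z+1),\qquad B_{e^sh}(z)=e^LB_h(z+1). \tag{17}$$

**Lemma 3.** *Let $h\in C^\infty[0,L]$ and $h^\circ\in C^\infty[0,L^\circ]$ be positive at their endpoints and extended by zero. Let $\nu$ and $\nu^\circ$ be probability measures carried by intervals of lengths $\epsilon<L$ and $\epsilon^\circ<L^\circ$. If $h*\nu=h^\circ*\nu^\circ$, then $L=L^\circ$ and $A_h/B_h=A_{h^\circ}/B_{h^\circ}$.*

*Proof.* By symmetry we may assume $L\ge L^\circ$. Write $M_\mu(z)=\int e^{zs}\mu(ds)$, so that $M_hM_\nu=M_{h^\circ}M_{\nu^\circ}$. Let $A_h^{(k)}$ and $B_h^{(k)}$ be the sums of the first $k$ terms in (16). Repeated integration by parts gives, uniformly as $|z|\to\infty$,

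$$M_h(z)=e^{Lz}B_h^{(k)}(z)-A_h^{(k)}(z)+O\{|z|^{-k-1}(1+|e^{Lz}|)\}. \tag{18}$$

With $k=1$, this shows that large zeros of $M_h$ satisfy $e^{Lz}=h(0)/h(L)+o(1)$. By Rouché's theorem, they form a sequence

$$z_j=L^{-1}\big[\log\{h(0)/h(L)\}+2\pi ij\big]+o(1),\qquad |j|\to\infty,$$

with one zero for each large $|j|$. The disc $|z|\le x$ thus contains $Lx/\pi+O(1)$ of them. Call $z_j$ *common* if it is also a zero of $M_{h^\circ}$. Every other $z_j$ is a zero of $M_{\nu^\circ}$.

Let $n^\circ(x)$ count the zeros of $M_{\nu^\circ}$ in $|z|\le x$. Translating $\nu^\circ$ does not change these zeros, so for this count we may assume $|M_{\nu^\circ}(z)|\le\exp(\epsilon^\circ|\operatorname{Re}z|/2)$. Jensen's formula gives

$$\int_0^x n^\circ(y)\,\frac{dy}{y}\le\frac{\epsilon^\circ x}{\pi}.$$

As $\epsilon^\circ<L^\circ$, it is impossible that

$$n^\circ(x)\ge L^\circ x/\pi-O(1)\qquad\text{for all large }x. \tag{19}$$

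In particular, infinitely many $z_j$ are common.

Suppose that $L>L^\circ$, and put $k_0=L/(L-L^\circ)$. Along the common zeros, $e^{L^\circ z}\to h^\circ(0)/h^\circ(L^\circ)$. If $z_j$ and $z_{j+k}$ are both common for infinitely many $j$, then $kL^\circ/L$ must be an integer. For $1\le k<k_0$, however, $k-1<kL^\circ/L<k$.

The indices of large common zeros are therefore at least $k_0$ apart. The number of the remaining $z_j$ in $|z|\le x$ is at least

$$(1-1/k_0)Lx/\pi-O(1)=L^\circ x/\pi-O(1).$$

This gives (19), a contradiction. Hence $L=L^\circ$.

Finally, $e^{Lz}$ is bounded along the infinite sequence of common zeros. Applying (18) to both functions shows that, along this sequence and for every $k$,

$$\frac{A_h^{(k)}(z)}{B_h^{(k)}(z)}=e^{Lz}+O(|z|^{-k})=\frac{A_{h^\circ}^{(k)}(z)}{B_{h^\circ}^{(k)}(z)}+O(|z|^{-k}).$$

The two formal quotients therefore agree through the term in $z^{-(k-1)}$. Since $k$ is arbitrary, they are equal. ∎
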